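# Transfer Active Learning without Martingales

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kale and Liu bound the target risk of Transfer IWAL CAL, an active learner that combines labeled source data with importance weighted target data. The known route to this bound passes through a martingale inequality for weights of random size. In this paper, we give a short, self-contained proof whose only probabilistic tool is Hoeffding's inequality for independent variables. The main observation is that an importance weight can affect the comparison between a hypothesis and the best one only when that hypothesis is already far behind, and the weight is then too small to close the gap. It therefore suffices to follow the comparison from the last round in which this happened. The proof gives a smaller active learning term than the original theorem, and it holds for every outcome of the learner's query coins.**

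## I. Introduction

Active learning saves labels by choosing which points to annotate. Transfer learning saves them by borrowing data from a related task. The Transfer IWAL CAL (TIWAL CAL) algorithm of Kale and Liu [1] does both: it runs the IWAL CAL active learner [2] on a convex combination of source and target empirical risks [3]. The main theorem of [1] bounds the excess target risk by an active learning term, which vanishes as target points arrive, plus a transfer term, which reflects the difference between the two domains.

The transfer term is easy to obtain. The difficulty lies in the active learning term, because a label queried with probability $p$ receives weight $1/p$. These weights can be very large, and each depends on the whole history of the learner. The established analysis first proves a deviation bound in terms of the smallest relevant query probability, and then shows that this probability is not too small.

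In this paper, we avoid estimating the importance weighted deviations at all. Compare a hypothesis $h$ with the best hypothesis. In most rounds, either the two agree or the label is queried with certainty, so the comparison moves exactly as it would in passive learning. In any other round, the query rule certifies that $h$ trails by a safe margin *plus* the largest change the round can cause. After the last such round, $h$ is still behind, and only ordinary i.i.d. data follow. Hoeffding's inequality handles those.

## II. Related Work

[1] derives its theorem from a deviation lemma for the combined risk, building on [2] and [3]. It outlines the proofs and defers the details to an online supplement. We have not seen the supplement, so our comparison is with that outline and with the analysis in [2], which is the closest earlier work. That analysis uses a Bernstein-type martingale inequality, a union bound over geometric scales of the smallest query probability, and an a priori bound $p_t\ge t^{-t}$ to limit the number of scales. It then shows that $p_t\geq 1/2$ wherever the output disagrees with the optimal hypothesis. Our proof needs none of these four steps. Later work on label shift [4] also builds on the deviation bounds of [2].

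Several of our ingredients are borrowed. Showing by induction that the best hypothesis stays close to the empirical minimizer is standard [2], [5], [6]. So is the remark that if two hypotheses disagree, one of them disagrees with that minimizer [2]. The analyses of Oracular CAL [7] and Active Cover [8] tolerate biased risk estimates, but those algorithms impute labels, and the resulting bias favors the best hypothesis. Restarting a walk at its last visit to a boundary is a classical device in queueing theory [9]. The comparison of source and target risks comes from [3], [10]. What we add is the restart argument for importance weights in **Lemma 2**, which we have not found in earlier work.

## III. Methodology

We first recall the setting and the algorithm of [1], and then prove the bound. Logarithms are natural unless a base is shown.

### A. Transfer learning framework

Let $\mathcal H$ be a finite class of binary classifiers. The source and target domains are $\langle\mathcal D_{\rm S},f_{\rm S}\rangle$ and $\langle\mathcal D_{\rm T},f_{\rm T}\rangle$, each a distribution paired with a labeling function. Write $\epsilon_{\rm S}(h)$ and $\epsilon_{\rm T}(h)$ for the risks of $h$, and $\epsilon_{\rm S}(h,g)$ and $\epsilon_{\rm T}(h,g)$ for the probabilities that $h$ and $g$ disagree. Let $h^*_{\rm T}$ minimize $\epsilon_{\rm T}$ over $\mathcal H$, and put

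$$d_{\mathcal H\Delta\mathcal H}=2\max_{h,g\in\mathcal H}|\epsilon_{\rm S}(h,g)-\epsilon_{\rm T}(h,g)|,\qquad \epsilon^*_{\rm ST}=\min_{g\in\mathcal H}\big(\epsilon_{\rm S}(g)+\epsilon_{\rm T}(g)\big).$$

If $g$ attains $\epsilon^*_{\rm ST}$, the triangle inequality gives

$$\epsilon_{\rm T}(h)\le\epsilon_{\rm T}(g)+\epsilon_{\rm S}(h,g)+\tfrac12d_{\mathcal H\Delta\mathcal H}\le\epsilon_{\rm S}(h)+\epsilon^*_{\rm ST}+\tfrac12d_{\mathcal H\Delta\mathcal H}.$$

By symmetry, every $h\in\mathcal H$ satisfies

$$|\epsilon_{\rm S}(h)-\epsilon_{\rm T}(h)|\le\tfrac12d_{\mathcal H\Delta\mathcal H}+\epsilon^*_{\rm ST}.\tag{1}$$

### B. Transfer active learning

The learner has $m\ge1$ labeled i.i.d. source points, with empirical risk $\hat\epsilon_{\rm S}$. It then sees an independent i.i.d. target stream $\boldsymbol x_1,\boldsymbol x_2,\dots$. Let $\ell_k(h)=\mathbb 1\{h(\boldsymbol x_k)\ne f_{\rm T}(\boldsymbol x_k)\}$, which is defined whether or not the label is queried. In round $k$ the learner queries with probability $p_k$. It sets $w_k=1/p_k$ if it queries and $w_k=0$ otherwise. For a fixed $\alpha\in[0,1]$, its hypothesis $\bar h_t$ after $t$ rounds is any minimizer of

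$$\bar\epsilon_\alpha(h,t)=\frac\alpha t\sum_{k=1}^tw_k\ell_k(h)+(1-\alpha)\hat\epsilon_{\rm S}(h).$$

Fix $\delta\in(0,1)$ and constants

$$C_0\ge8\log_2(8|\mathcal H|/\delta),\qquad c_1\ge0,\qquad c_2\ge1.$$

These cover the choices in [1], namely $c_1=5+2\sqrt2$, $c_2=5$ and $C_0=O(\log(|\mathcal H|/\delta))$. The explicit definition of $C_0$ is in [2], and it forces $C_0\ge16\log_2(12|\mathcal H|/\delta)$. We abbreviate

$$e_t=\frac{C_0\log(t+1)}t,\qquad r_t=\frac{\sqrt{e_t}}2,\qquad\sigma=\sqrt{\frac{C_0\log2}{2m}}.$$

Note that $r_t$ decreases with $t$ and that $te_t\ge2$.

The query rule sets $p_1=1$. For $t\ge1$, let $G_{t+1}$ be the least value of $\bar\epsilon_\alpha(g,t)-\bar\epsilon_\alpha(\bar h_t,t)$ among hypotheses $g$ that disagree with $\bar h_t$ on $\boldsymbol x_{t+1}$. If $G_{t+1}\le\alpha(\sqrt{e_t}+e_t)+(1-\alpha)\sigma$, then $p_{t+1}=1$. Otherwise $p_{t+1}$ is the solution $p\in(0,1)$ of

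$$G_{t+1}=\alpha\Big(\frac{c_1}{\sqrt p}-c_1+1\Big)\sqrt{e_t}+\alpha\Big(\frac{c_2}p-c_2+1\Big)e_t+(1-\alpha)\sigma.$$

If no such $g$ exists, or if $\alpha=0$, the round cannot affect the minimizer, and any $p_{t+1}\in(0,1]$ may be used.

We need just one consequence of this rule. The first parenthesis above is at least $1$, and the second is at least $1/p$. Hence, for $\alpha>0$, if $p_{t+1}<1$ and $g(\boldsymbol x_{t+1})\ne\bar h_t(\boldsymbol x_{t+1})$, then

$$\frac t\alpha\big(\bar\epsilon_\alpha(g,t)-\bar\epsilon_\alpha(\bar h_t,t)\big)\ge2tr_t+\frac2{p_{t+1}}.\tag{2}$$

### C. Deviation and generalization bounds

We treat the source term as a fixed penalty. Define

$$L(h)=\alpha\epsilon_{\rm T}(h)+(1-\alpha)\hat\epsilon_{\rm S}(h),$$

and let $h^\circ$ be a minimizer of $L$, chosen as a function of the source sample alone. Put

$$z_k(h)=\ell_k(h)-\ell_k(h^\circ),\qquad\mu(h)=\epsilon_{\rm T}(h)-\epsilon_{\rm T}(h^\circ).$$

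Given the source sample, the variables $z_1(h),z_2(h),\dots$ are i.i.d. in $[-1,1]$ with mean $\mu(h)$.

**Lemma 1** is our only probabilistic step, and it does not involve the learner. It uses Hoeffding's inequality [11]: if $n$ independent variables each lie in an interval of length $b$, then each one-sided deviation of their sum from its mean by at least $u>0$ has probability at most $\exp(-2u^2/(nb^2))$.

**Lemma 1.** *With probability at least $1-\delta$, for all $h\in\mathcal H$, $t\ge1$ and $0\le s\le t$,*

$$|\hat\epsilon_{\rm S}(h)-\epsilon_{\rm S}(h)|\le\sigma\qquad\text{and}\qquad\sum_{k=s+1}^t\big(z_k(h)-\mu(h)\big)>-tr_t.\tag{3}$$

*Proof.* The first inequality fails for some $h$ with probability at most $2|\mathcal H|2^{-C_0}\le\delta/2$. The second is trivial for $s=t$. For fixed $h$ and $s<t$, conditionally on the source sample, it fails with probability at most

$$\exp(-tr_t^2/2)=(t+1)^{-C_0/8}\le\frac{\delta}{|\mathcal H|(t+1)^3}.$$

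Summing over $h$, $s$ and $t$ gives at most $\delta\sum_{t\ge1}\frac t{(t+1)^3}\le\delta\sum_{t\ge1}\frac1{(t+1)(t+2)}=\delta/2$. ∎

The rest of the argument is deterministic. For $\alpha>0$, define the excess of $h$ and its empirical deficit by

$$\Delta(h)=\frac{L(h)-L(h^\circ)}\alpha\ge0,\qquad D_t(h)=\frac t\alpha\big(\bar\epsilon_\alpha(h,t)-\bar\epsilon_\alpha(h^\circ,t)\big).$$

Since $\frac{1-\alpha}\alpha\big(\hat\epsilon_{\rm S}(h)-\hat\epsilon_{\rm S}(h^\circ)\big)=\Delta(h)-\mu(h)$, we have

$$D_t(h)=\sum_{k=1}^t\big(w_kz_k(h)-\mu(h)+\Delta(h)\big).\tag{4}$$

**Lemma 2.** *If $\alpha>0$ and (3) holds, then for all $t\ge1$ and $h\in\mathcal H$,*

$$D_t(h)>t\min\{0,\ \Delta(h)-r_t\}.$$

*Proof.* We use strong induction on $t$. Fix $h$, and call round $k$ *distorted* if $p_k<1$ and $h(\boldsymbol x_k)\ne h^\circ(\boldsymbol x_k)$. In every other round, $w_kz_k(h)=z_k(h)$. If none of the first $t$ rounds is distorted, as is the case for $t=1$, then (3) and (4) give $D_t(h)>t(\Delta(h)-r_t)$.

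Otherwise let $s+1$ be the last distorted round up to $t$, so that $1\le s<t$, and write $p=p_{s+1}$. One of $h$ and $h^\circ$ disagrees with $\bar h_s$ on $\boldsymbol x_{s+1}$; call it $g$. The induction hypothesis gives $D_s(\bar h_s)>-sr_s$, so by (2),

$$D_s(g)\ge D_s(\bar h_s)+2sr_s+2/p>sr_s+2/p.$$

As $D_s(h^\circ)=0$, we must have $g=h$.

Round $s+1$ contributes at least $-1/p-1+\Delta(h)\ge\Delta(h)-2/p$ to (4). The later rounds are undistorted, so by (3) they contribute more than $(t-s-1)\Delta(h)-tr_t$. Adding the three parts and using $r_s\ge r_t$,

$$D_t(h)>sr_s+(t-s)\Delta(h)-tr_t\ge(t-s)\big(\Delta(h)-r_t\big)\ge t\min\{0,\ \Delta(h)-r_t\}.\qquad∎$$

**Theorem 1.** *With probability at least $1-\delta$, simultaneously for all $t\ge1$,*

$$\epsilon_{\rm T}(\bar h_t)\le\epsilon_{\rm T}(h^*_{\rm T})+\frac\alpha2\sqrt{\frac{C_0\log(t+1)}t}+2(1-\alpha)\left(\sqrt{\frac{C_0\log2}{2m}}+\frac12d_{\mathcal H\Delta\mathcal H}+\epsilon^*_{\rm ST}\right).$$

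*Proof.* Assume (3). If $\alpha>0$, then $D_t(\bar h_t)\le0$ by the choice of $\bar h_t$, so **Lemma 2** forces $\Delta(\bar h_t)<r_t$. Therefore

$$L(\bar h_t)\le L(h^\circ)+\alpha r_t\le L(h^*_{\rm T})+\alpha r_t.$$

This also holds for $\alpha=0$, since $\bar h_t$ then minimizes $L$. By (1) and (3), every $h$ satisfies

$$|L(h)-\epsilon_{\rm T}(h)|\le(1-\alpha)\big(\sigma+\tfrac12d_{\mathcal H\Delta\mathcal H}+\epsilon^*_{\rm ST}\big).$$

Applying this to $\bar h_t$ and to $h^*_{\rm T}$ completes the proof. ∎

**Implication:** Theorem 1 of [1] is the same inequality with the active learning term

$$\alpha\left(\sqrt{\frac{2C_0\log(t+1)}t}+\frac{2C_0\log(t+1)}t\right).$$

This is larger than ours, so that theorem follows in full, for the same algorithm and with the same confidence. We have removed its second summand and divided its first by $2\sqrt2$. Setting $\alpha=1$ gives the corresponding improvement of the consistency bound for IWAL CAL in Theorem 2 of [2].

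## IV. Discussion

The proof never uses the unbiasedness of the importance weights. It requires only that $w_k=1$ when $p_k=1$ and that $0\le w_k\le1/p_k$ otherwise. Moreover, the event (3) depends on the data alone. The theorem therefore holds even if an adversary who sees all the data decides the query coins in rounds with $p_k<1$. In particular, it holds for the deterministic learner that skips all of those labels. The large values of $c_1$ and $c_2$ in earlier analyses are also unnecessary here: the practical choice $c_1=c_2=1$ from [1] and [2] is covered, provided $C_0$ meets our condition.

Unbiased weights remain useful for other purposes, such as reusing the sample to evaluate hypotheses outside $\mathcal H$. Our argument bypasses the two-sided deviation lemma of [1] and does not reprove it, and we make no claim about the number of labels queried. It would be interesting to know whether the label complexity analysis of [2] can be shortened in a similar way.
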